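# A Characterization of the Location Models in Which the Linear Support Vector Machine Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

For two equally likely normal classes with a common covariance matrix, the population hyperplane of the linear support vector machine has the smallest error rate among all hyperplanes, wherever the class means are placed. We ask which other noise distributions have this property, and answer the question for densities with connected support and a finite mean. The property holds if and only if the classes are equally likely and all linear projections of the noise are rescalings of one symmetric unimodal law. When the variance is finite, the noise must therefore be elliptical, and the hyperplane is Fisher's. For symmetric noise, the same condition is necessary and sufficient for every nonincreasing, calibrated, convex Lipschitz loss, including the logistic loss. For symmetric normal mixtures that are not elliptical, each such loss misses the best hyperplane at almost every placement of the means.

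**Keywords:** Classification, Elliptical Distribution, Hinge Loss, Minimum Principle, Pseudo-Isotropy

## 1. Introduction

The support vector machine (SVM) minimizes the hinge loss but is judged by its error rate. Over a sufficiently rich class of functions, the two criteria lead to the same classifier (Zhang, 2004; Bartlett, Jordan, and McAuliffe, 2006). Over linear functions they need not. Long and Servedio (2010) and Ben-David, Loker, Srebro, and Sridharan (2012) constructed distributions on which convex losses select very poor hyperplanes. Frei, Cao, and Gu (2021) and Ji, Ahn, Awasthi, Kale, and Karp (2022) quantified the discrepancy for regular input distributions.

Several sufficient conditions for exact agreement are known. Koo, Lee, Kim, and Park (2008) proved that the linear SVM is asymptotically normal around the minimizer of the hinge risk. They then computed this minimizer for two equally likely normal classes with a common covariance matrix, and found that it defines the optimal hyperplane for any two distinct means. In single index models, convex losses recover the true direction when certain conditional means of the inputs are linear (Ruud, 1983; Li and Duan, 1989). Chang, Park, and Yan (2026) recently proved such a theorem for the SVM, and recovered the intercept under an additional symmetry. See also Vijaykumar and Lazar Reich (2022) for rotation invariant inputs. The assumption on conditional means is closely tied to ellipticity (Eaton, 1986). To our knowledge, however, no assumption of this kind has been shown to follow from optimality of the classifier.

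In this paper, we ask how special the normal example of Koo et al. (2008) is. We keep its structure, in which the classes are translates of one noise distribution, and determine when the SVM is a best linear classifier for every translation. Neither symmetry of the noise nor equality of the class probabilities is assumed. Both turn out to be necessary, and so is a common shape for all projections of the noise. Sufficiency follows the familiar argument for elliptical laws, and the contribution is the converse. For symmetric noise we extend the converse to a general class of losses. For normal mixtures we show that optimality on any set of translations of positive measure already forces ellipticity.

Section 2 states the results and Section 3 gives examples. The proofs are in Section 4, and Section 5 discusses their scope.

## 2. Main Results

### 2.1 Preliminaries

Let $Y\in\{1,-1\}$ have probabilities $\pi_+,\pi_->0$, and let

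$$X=Y\mu+\varepsilon, \tag{1}$$

where the noise $\varepsilon\in\mathbb R^d$ is independent of $Y$. We call $\mu\in\mathbb R^d$ the *shift*. Any two classes that differ by a translation take this form after a change of origin.

For $\beta=(\beta_0,\beta_+)\in\mathbb R\times\mathbb R^d$, put $h(x;\beta)=\beta_0+x^\top\beta_+$. Let $R(\beta)$ be the error rate of the rule that predicts $1$ when $h(x;\beta)\ge0$. For a loss $\varphi$, put

$$L(\beta)=\mathbb E\,\varphi\big(Yh(X;\beta)\big).$$

The SVM corresponds to the hinge loss $\varphi(z)=[1-z]_+$.

A shift is *admissible* if $\mu\ne0$ and $R(\beta)>0$ for all $\beta$, so that the classes are distinct and not separable. The loss is *optimal at* $\mu$ if $L$ has a minimizer $\beta^*$ with $R(\beta^*)=\inf_\beta R(\beta)$.

The noise is *pseudo-isotropic* if there are a random variable $Z$ and numbers $\sigma(v)>0$ such that

$$v^\top\varepsilon\ \text{ has the law of }\ \sigma(v)Z\quad\text{for every }v\neq0. \tag{2}$$

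See Misiewicz (1996) for this class. When $Z$ is integrable, comparing $v$ with $-v$ shows that $Z$ is symmetric. We say that the noise has *property (P)* if (2) holds and $Z$ is unimodal, meaning that its distribution function is concave on $(0,\infty)$. Noise with covariance matrix $\Sigma$ is *elliptical* if the law of $\Sigma^{-1/2}\varepsilon$ is invariant under orthogonal transformations.

### 2.2 Characterization

We use the following conditions.

**(A1)** The noise has a density $f$, with $\mathbb E\|\varepsilon\|<\infty$ and $\mathbb E\varepsilon=0$.

**(A2)** There is an open connected set $\Omega$ such that $f>0$ almost everywhere on $\Omega$ and $f=0$ almost everywhere outside $\Omega$.

**(A3)** The loss $\varphi:\mathbb R\to[0,\infty)$ is convex, nonincreasing and Lipschitz. It is differentiable at $0$, and $\varphi'(0)<0$.

**Remark 1**

- *(A1) and (A2) allow discontinuous and multimodal densities, bounded or unbounded supports, and infinite variance. If $\Omega=\mathbb R^d$, every nonzero shift is admissible.*
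- *The condition at $0$ in (A3) is the calibration condition of Bartlett et al. (2006). The hinge, logistic and Huberized hinge losses satisfy (A3).*

Our main result is the following.

**Theorem 1** *Assume (A1) and (A2). The hinge loss is optimal at every admissible shift if and only if $\pi_+=\pi_-$ and the noise has property (P). In that case, $L$ has a unique minimizer at every admissible shift.*

**Corollary 2** *Assume in addition that the noise has a finite covariance matrix $\Sigma$. The hinge loss is optimal at every admissible shift if and only if $\pi_+=\pi_-$ and the noise is elliptical with unimodal projections. Unimodality is automatic for $d\ge3$. The SVM hyperplane is then Fisher's hyperplane $x^\top\Sigma^{-1}\mu=0$.*

By Maxwell's theorem, an elliptical vector with $d\ge2$ independent coordinates is normal. For independent coordinates of finite variance, the example of Koo et al. (2008) is thus the only one.

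For symmetric noise, changing the loss does not enlarge the class.

**Theorem 3** *Assume (A1)–(A3). Let $\pi_+=\pi_-$, and let $\varepsilon$ and $-\varepsilon$ have the same law. Then $\varphi$ is optimal at every admissible shift if and only if the noise has property (P).*

These theorems produce at least one bad shift when (P) fails. For smooth noise, much more is true. By a *normal mixture* we mean a mixture of laws $N(\nu,S)$ in which $(\nu,S)$ ranges over a compact set of means and positive definite matrices. This covers finite mixtures, and sums of a bounded vector and an independent nondegenerate normal vector.

**Theorem 4** *Assume (A3), and let $d\ge2$ and $\pi_+=\pi_-$. Let the noise be a symmetric normal mixture that is not elliptical. Then, for Lebesgue almost every $\mu$, the unique minimizer $\beta^*$ of $L$ satisfies $\nabla R(\beta^*)\neq0$. In particular, $R(\beta^*)>\inf R$.*

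This affects the fluctuations of the error rate as well as its limit. Let $\widehat\beta_n$ minimize the average hinge loss over $n$ independent observations plus $\lambda\|\beta_+\|^2/2$, where $\lambda=o(n^{-1/2})$. Theorem 2 of Koo et al. (2008) applies to equally likely classes with distinct means and continuous positive densities with finite second moments. It states that

$$\sqrt n(\widehat\beta_n-\beta^*)\to N(0,\Gamma),\qquad \Gamma=H^{-1}GH^{-1}, \tag{3}$$

in distribution. Here $H$ is the positive definite Hessian of $L$ at $\beta^*$, $G=\mathbb E[\mathbf 1\{Yh(X;\beta^*)\le1\}\widetilde X\widetilde X^\top]$, and $\widetilde X=(1,X^\top)^\top$.

**Corollary 5** *Let $d\ge2$ and $\pi_+=\pi_-$, and let the noise be a symmetric normal mixture. If (P) holds, then $R(\widehat\beta_n)=\inf R+O_{\mathbb P}(1/n)$ for every $\mu\ne0$. If the noise is not elliptical, then for almost every $\mu$ we have $R(\beta^*)>\inf R$, and $\sqrt n\{R(\widehat\beta_n)-R(\beta^*)\}$ has a nondegenerate normal limit.*

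## 3. Illustrative Examples

In this section, the loss is the hinge loss and $\pi_+=\pi_-$.

*Stable noise.* Let the coordinates of $\varepsilon$ be independent copies of a symmetric $p$-stable variable, $1<p<2$. Such a variable is unimodal, and (2) holds with $\sigma(v)=\|v\|_p$. The SVM is optimal at every nonzero shift. The proof of Theorem 3 shows that its direction maximizes $v^\top\mu/\|v\|_p$, so that $\beta_j^*\propto\operatorname{sign}(\mu_j)|\mu_j|^{1/(p-1)}$. Ellipsoidal symmetry is therefore not necessary when the variance is infinite.

*Uniform noise on a square.* Let $\Omega=(-1,1)^2$ and $\mu\in(0,1)^2$. The projections are symmetric and unimodal, so a zero intercept is best. Hence $\inf R$ is the halfspace depth of $\mu$, which equals $(1-\mu_1)(1-\mu_2)/2$ (Rousseeuw and Ruts, 1999). By Lemma 2 below, the SVM has direction $v$ when $\mu$ is the centroid of a cap $\{x\in\Omega:v^\top x>r\}$. Its error is then $\mathbb P(v^\top\varepsilon>v^\top\mu)$.

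If $\mu_1,\mu_2\ge1/3$, the cap is the corner triangle with legs $3(1-\mu_j)$. The parallel line through $\mu$ cuts off legs $2(1-\mu_j)$, so the SVM is optimal. In contrast, the cap $\{x_1+0.3x_2>0\}$ has centroid $(0.485,0.1)$. At that shift, $R(\beta^*)=0.2425$ and $\inf R=0.23175$. Thus the SVM can be optimal on an open set of shifts without being optimal at all of them, and Theorem 4 does not extend to arbitrary noise.

*Contaminated normal noise.* Let $\mu_1,\mu_2>0$, $\tau\geq1$, and

$$\varepsilon\sim(1-\eta)N(0,I_2)+\eta N\big(0,\operatorname{diag}(\tau^2,1)\big).$$

Write $\beta^*=(0,b)$. Using the second coordinate alone gives $L(\beta^*)\le\ell<1$, with $\ell$ independent of $\tau$. With $N$ standard normal, the contaminating component and Jensen's inequality give, respectively,

$$\ell\ge\eta\,(\tau^2b_1^2+b_2^2)^{1/2}\,\mathbb E[N-\|\mu\|]_+\qquad\text{and}\qquad \ell\ge1-b^\top\mu .$$

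As $\tau\to\infty$, it follows that $b_1\to0$ and $\liminf b_2>0$. Hence $\liminf R(\beta^*)\ge\Phi(-\mu_2)$, where $\Phi$ is the distribution function of $N$. The rule $\operatorname{sign}(x_1)$ has error at most $\Phi(-\mu_1)+\eta/2$. For $\mu=(4,0.1)$ and $\eta=0.01$, these two numbers are about $0.46$ and $0.005$. The gap in Theorem 4 can therefore be large.

## 4. Proofs

### 4.1 Technical Lemmas

Conditions (A1)–(A3) are in force throughout. For $v\ne0$ and $0<t<1$, define $Q_v(t)$ by $\mathbb P(v^\top\varepsilon>Q_v(t))=t$. The distribution function of $v^\top\varepsilon$ is continuous, and it is strictly increasing on the open interval $v^\top\Omega$. Hence $Q_v(t)$ is strictly decreasing in $t$ and continuous in $(v,t)$.

When $\pi_+=\pi_-$ and $\rho=v^\top\mu>0$, the rule $\operatorname{sign}(v^\top x-c)$ has error

$$\tfrac12\big\{1-\mathbb P(|v^\top\varepsilon-c|\le\rho)\big\}. \tag{4}$$

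Rescale $\varphi$ so that $\varphi'(0)=-1$, and put $\omega(z)=-\varphi'(-z)$, using the right derivative of $\varphi$. The function $\omega$ is nondecreasing and continuous at $0$, with

$$\omega(-\infty)=0,\qquad\omega(0)=1,\qquad K:=\omega(\infty)<\infty.$$

For the hinge loss, $\omega(z)=\mathbf 1\{z>-1\}$. By convexity,

$$\varphi(-z')\ge\varphi(-z)+\omega(z)(z'-z), \tag{5}$$

with equality only if $\varphi$ is affine between $-z$ and $-z'$.

Lemma 1 lets us recognize the minimizer of $L$.

**Lemma 1** *Let $h=h(\cdot\,;\beta)$ with $\beta_+\ne0$. Suppose that $\omega(-Yh(X))$ is not almost surely zero and that*

$$\mathbb E\big[\omega(-Yh(X))\,Y\widetilde X\big]=0. \tag{6}$$

*Suppose also that some $z\ne0$ lies in both $h(\mu+\Omega)$ and $-h(-\mu+\Omega)$, and that $\varphi$ is affine on no neighborhood of $z$. Then $\beta$ is the unique minimizer of $L$, and no linear rule has zero error.*

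**Proof.** By (5) and (6), $\beta$ minimizes $L$. Let $h'$ be the affine function of another minimizer. Equality holds almost surely in (5), so almost surely $z$ is not strictly between $Yh(X)$ and $Yh'(X)$. By (A2) and continuity,

$$(h-z)(h'-z)\ge0\ \text{ on }\mu+\Omega,\qquad (h+z)(h'+z)\ge0\ \text{ on }-\mu+\Omega .$$

Hence $h'=h$ on a nonempty relatively open part of each of the distinct parallel hyperplanes $\{h=z\}$ and $\{h=-z\}$. This forces $h'=h$.

If $R(\beta')=0$, then $Yh(X;\beta')>0$ almost surely. Taking the inner product of (6) with $\beta'$ gives a contradiction. ■

**In Lemmas 2–4, we assume that $\pi_+=\pi_-$ and that $\varepsilon$ is symmetric.** Then $\varepsilon'=-Y\varepsilon$ has the law of $\varepsilon$ and is independent of $Y$, and $YX=\mu-\varepsilon'$. Consequently, for $b\neq0$,

$$L(0,b)=\mathbb E\varphi\big(b^\top(\mu-\varepsilon)\big),\qquad R(0,b)=\mathbb P(b^\top\varepsilon>b^\top\mu). \tag{7}$$

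The next lemma indexes the shifts by the direction and the error rate of the resulting classifier. For the hinge loss, it is a population form of the reduced convex hull description of the SVM (Crisp and Burges, 1999).

**Lemma 2** *Let $v\ne0$, $0<t<1/2$ and $q=Q_v(t)$. There is a unique $a=a(v,t)>0$ such that*

$$\mathbb E\big[w\,(v^\top\varepsilon-q)\big]=0,\qquad\text{where } w=\omega\big(a(v^\top\varepsilon-q)\big). \tag{8}$$

*The shift $\mu(v,t)=\mathbb E[w\varepsilon]/\mathbb Ew$ is admissible and satisfies $v^\top\mu(v,t)=q$. At this shift, $(0,av)$ is the unique minimizer of $L$, and its error is $t$. The functions $a$ and $\mu$ are continuous. Every admissible shift equals $\mu(u,t)$ for some unit vector $u$ and some $t$.*

**Proof.** Put $U=v^\top\varepsilon-q$ and $I=v^\top\Omega-q$. The interval $I$ contains $0$, and $\mathbb EU=-q<0$. The function $g(a)=\mathbb E[\omega(aU)U]$ is continuous and nondecreasing on $[0,\infty)$. Since $g(0)=-q$ and $g(\infty)=K\,\mathbb E[U]_+>0$, it has a positive root.

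Suppose that $a<a'$ are both roots. Then $\omega(az)=\omega(a'z)$ for almost all $z\in I$. Iterating this identity and using continuity at $0$ gives $\omega(a'z)=1$ almost everywhere on $I$. Thus $g(a')=-q$, a contradiction.

Likewise, at the root $a$, the loss cannot be affine on $-aI$, since this would give $g(a)=-q$. As $\varphi$ is differentiable at $0$, there is a nonzero $z\in-aI$ near which $\varphi$ is not affine.

Now $\mathbb Ew\ge t>0$, and (8) gives $v^\top\mu(v,t)=q$. At this shift and at $\beta=(0,av)$, the left side of (6) is $(\mathbb Ew\,\mathbb EY,\ \mathbb E[w(\mu-\varepsilon)])=0$. Both intervals in Lemma 1 equal $-aI$. That lemma gives uniqueness and admissibility, and (7) gives the error $t$. The function $g$ is jointly continuous in $(a,v,t)$ and changes sign strictly at its root, so $a(v,t)$ is continuous. Continuity of $\mu(v,t)$ follows by dominated convergence.

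Finally, let $\mu$ be admissible. Since $\varphi(z)\ge[-z]_+$ and $R(0,b)>0$ for all $b\neq0$, we have $L(0,b)\to\infty$ as $\|b\|\to\infty$. The gradient of $L(0,b)$ at $b=0$ is $-\mu$. So this function has a minimizer $b=au$ with $a>0$ and $\|u\|=1$.

Put $q=u^\top\mu$. Jensen's inequality gives $\varphi(aq)\le L(0,b)<\varphi(0)$, so $q>0$. Hence $t=\mathbb P(u^\top\varepsilon>q)$ lies in $(0,1/2)$. Stationarity at $b$ reads $\mathbb E[w(\varepsilon-\mu)]=0$, which gives (8) and $\mu=\mu(u,t)$. ■

Denote the minimal risk at the shift $\mu(v,t)$ by

$$V(v,t)=\mathbb E\varphi\big(a(v,t)\{Q_v(t)-v^\top\varepsilon\}\big).$$

It depends on $v$ only through the law of $v^\top\varepsilon$, and it is unchanged when $v$ is multiplied by a positive number.

**Lemma 3** *If $\varphi$ is optimal at every admissible shift, then $V(v,t)$ does not depend on $v$, and every projection of $\varepsilon$ is unimodal.*

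**Proof.** Fix $t$ and unit vectors $u,v$, and write $\mu_u=\mu(u,t)$ and $a_u=a(u,t)$. At the shift $\mu_u$, optimality says that no rule has error below $t$. Applying (7) to the rule $(0,v)$ gives

$$v^\top\mu_u\le Q_v(t)=v^\top\mu_v.$$

The same holds with $u$ and $v$ exchanged. Therefore

$$0\le v^\top(\mu_v-\mu_u)\le(v-u)^\top(\mu_v-\mu_u).$$

Using $(0,a_vv)$ as a competitor for $L$ at the shift $\mu_u$, we obtain

$$V(u,t)\le\mathbb E\varphi\big(a_vv^\top(\mu_u-\varepsilon)\big)\le V(v,t)+Ka_v\|v-u\|\,\|\mu_v-\mu_u\| .$$

Exchange $u$ and $v$, and use the continuity in Lemma 2. It follows that $|V(u,t)-V(v,t)|=o(\|u-v\|)$ as $v\to u$. So $V(\cdot,t)$ is constant on the sphere when $d\ge2$. For $d=1$, constancy follows from symmetry.

Let $F$ be the distribution function of $u^\top\varepsilon$. By (4), optimality of the zero intercept at the shift $\mu(u,t)$ gives

$$F(q+c)+F(q-c)\le2F(q)\qquad\text{for all }c,$$

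where $q=Q_u(t)$. This covers every $q>0$ with $F(q)<1$, and the inequality is trivial when $F(q)=1$. Since $F$ is continuous, it is concave on $(0,\infty)$. ■

The central step is that the curve $V(v,\cdot)$ determines the shape of $v^\top\varepsilon$. We exhibit one quantile function as a harmonic function, and the other as a superharmonic function, of the same positive kernel. The comparison that follows is modeled on the use of boundary Harnack inequalities in potential theory (Ancona, 1978).

**Lemma 4** *If $V(v_1,t)=V(v_2,t)$ for all $0<t<1/2$, then $Q_{v_2}=cQ_{v_1}$ for some $c>0$.*

**Proof.** Write $Q_i=Q_{v_i}$, $a_i(t)=a(v_i,t)$ and $J_i(b)=\int_0^bQ_i$. Note that $Q_i(1-s)=-Q_i(s)$. Put

$$k_t(s)=\omega\big(a_1(t)\{Q_1(s)-Q_1(t)\}\big),\qquad N_t=\int_0^1k_t(s)\,ds>0.$$

Equation (8) says that

$$\int_0^1k_t(s)\{Q_1(s)-Q_1(t)\}\,ds=0. \tag{9}$$

Apply (5) with $z=a_1(t)\{Q_1(s)-Q_1(t)\}$ and $z'=a_2(t)\{Q_2(s)-Q_2(t)\}$, and integrate over $s$. The hypothesis and (9) give

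$$\int_0^1k_t(s)\{Q_2(s)-Q_2(t)\}\,ds\le0. \tag{10}$$

For $0<s,t<1/2$, define

$$\kappa_t(s)=\frac{k_t(s)-k_t(1-s)}{N_t},\qquad TW(t)=\int_0^{1/2}\kappa_t(s)W(s)\,ds .$$

Then (9) and (10) become

$$TQ_1=Q_1,\qquad TQ_2\le Q_2\qquad\text{on }(0,1/2). \tag{11}$$

Each $\kappa_t$ is nonnegative and nonincreasing, with integral at most one. It is positive near $s=0$, because $TQ_1(t)>0$.

*Step 1: a two-sided bound on the kernel.* Split (9) at $s=t$. Since $k_t$ is nonincreasing and $\int_t^{1-t}Q_1=0$,

$$k_t(1-t)\,(1-2t)\,Q_1(t)\le\int_t^1k_t(s)\{Q_1(t)-Q_1(s)\}\,ds\le KJ_1(t).$$

Thus $k_t(1-t)\to0$ as $t\to0$. For $s\le t$, we have $1\le k_t(s)\le K$ and $k_t(1-s)\le k_t(1-t)$. Hence there is $t_0\in(0,1/2)$ such that

$$\frac1{2N_t}\le\kappa_t(s)\le\frac K{N_t}\qquad\text{for }0<s\le t\le t_0. \tag{12}$$

*Step 2: a minimum principle.* Let $W=Q_2-cQ_1$ for some real $c$. Suppose that, along a sequence $b\downarrow0$,

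$$\int_0^b\kappa_t(s)W(s)\,ds\ge0\qquad\text{for all }t\in[b,t_0]. \tag{13}$$

We claim that $W\ge0$ on $(0,1/2]$.

Otherwise, $m_b=-\min_{[b,1/2]}W$ is positive for all small $b$ in the sequence. By (11), $TW\le W$. So for $t\in[b,t_0]$,

$$W(t)\ge\int_b^{1/2}\kappa_tW\ge-m_b\int_b^{1/2}\kappa_t>-m_b .$$

It follows that $m_b$ equals $m:=-\min_{[t_0,1/2]}W$. Letting $b\downarrow0$, we get $W>-m$ on $(0,t_0]$. Choose $t^*$ with $W(t^*)=-m$. Then $t^*<1/2$, because $W(1/2)=0$. Since $\kappa_{t^*}$ is positive near zero,

$$-m=W(t^*)\ge TW(t^*)>-m\int_0^{1/2}\kappa_{t^*}\ge-m,$$

which is a contradiction.

*Step 3: comparison of the tails.* Let $c_0=\inf_{(0,1/2)}Q_2/Q_1$. Clearly $J_2(b)/J_1(b)\ge c_0$. Suppose that $J_2(b)/J_1(b)\ge c_0+\theta$ along a sequence $b\downarrow0$, for some $\theta>0$. Put

$$W=(Q_2-c_0Q_1)-\frac{\theta}{2K}Q_1 .$$

Both $Q_2-c_0Q_1$ and $Q_1$ are nonnegative on $(0,1/2)$. Hence (12) gives, for $b\le t\le t_0$,

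$$N_t\int_0^b\kappa_tW\ge\tfrac12\{J_2(b)-c_0J_1(b)\}-\tfrac\theta2J_1(b)\ge0 .$$

By Step 2, $W\ge0$, which contradicts the definition of $c_0$. We have proved that

$$\lim_{b\downarrow0}\frac{J_2(b)}{J_1(b)}=\inf_{(0,1/2)}\frac{Q_2}{Q_1}.$$

The hypothesis is symmetric in the two indices, so also $J_1(b)/J_2(b)\to\inf Q_1/Q_2$. The product of the two infima is therefore one. Hence $Q_2/Q_1$ is constant. ■

**Remark 2** *For the hinge loss, $V(v,t)$ is the level $\alpha$ at which $\alpha^{-1}\int_0^\alpha Q_v=Q_v(t)$. The ratio $\alpha/t$ is known in risk theory as the PELVE. Assa, Lin, and Wang (2023) showed that this curve does not in general determine a law up to location and scale. Lemma 4, applied to noise with two independent coordinates, shows that it does so among symmetric laws satisfying (A1) and (A2).*

We now drop the assumptions of equal class probabilities and symmetry, and derive both for the hinge loss. The next proof uses shifts at which the SVM is constant. This degeneracy was described by Rifkin, Pontil, and Verri (1999), and for populations by Chang et al. (2026).

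**Lemma 5** *If the hinge loss is optimal at every admissible shift, then $\pi_+=\pi_-$.*

**Proof.** Suppose not. After relabeling, $\gamma=\pi_-/\pi_+<1$. Fix a unit vector $u$, and put $Z=u^\top\varepsilon$, $Q=Q_u$ and

$$\xi=\mathbb E[\varepsilon\mid Z>Q(\gamma)],\qquad e=u^\top\xi=\int_0^1Q(\gamma p)\,dp>0 .$$

For $0<\theta<1$, take $\mu=-\theta\xi/2$ and $w=\theta\mathbf 1\{Z>Q(\gamma)\}+(1-\theta)\gamma$. Then $0<w<1$, $\mathbb Ew=\gamma$ and $\mathbb E[w(\mu+\varepsilon)]=-\gamma\mu$. For every $\beta$,

$$L(\beta)\ge\pi_+\mathbb E\big[w\{1-h(\mu+\varepsilon;\beta)\}\big]+\pi_-\mathbb E\big[1+h(-\mu+\varepsilon;\beta)\big]=2\pi_- .$$

Because $0<w<1$, equality holds exactly when $h\equiv1$. The unique minimizer is thus constant and has error $\pi_-$. The shift is admissible, since scaling up a rule with zero error would give $\inf L=0$.

For $0<p<1$, consider the rule that predicts $-1$ when $u^\top x>\theta e/2+Q(p)$. Its error is

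$$\pi_-(1-p)+\pi_+\mathbb P\big(Z>\theta e+Q(p)\big).$$

By optimality this is at least $\pi_-$, so $\theta e+Q(p)\le Q(\gamma p)$. Letting $\theta\uparrow1$ gives $Q(\gamma p)-Q(p)\ge e$. The left side integrates to $e$ over $(0,1)$, because $\mathbb EZ=0$. By continuity,

$$Q(\gamma p)-Q(p)=e\qquad\text{for all }0<p<1.$$

Iteration gives $Q(0+)=\infty$, while letting $p\uparrow1$ gives $Q(1-)>-\infty$. So $u^\top\varepsilon$ is unbounded above and bounded below. This cannot hold for both $u$ and $-u$. ■

**Lemma 6** *If $\pi_+=\pi_-$ and the hinge loss is optimal at every admissible shift, then $\varepsilon$ is symmetric.*

**Proof.** Fix a unit vector $u$, and put $Z=u^\top\varepsilon$, $Q=Q_u$ and $(z_-,z_+)=u^\top\Omega$. By the Cramér–Wold theorem, it suffices to prove that $Z$ is symmetric. For $0<\alpha<1$, define

$$m(\alpha)=\frac{Q(\alpha)+Q(1-\alpha)}2,\qquad r(\alpha)=\frac{Q(\alpha)-Q(1-\alpha)}2,\qquad \bar r(\alpha)=\frac1\alpha\int_0^\alpha r .$$

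Since $\mathbb EZ=0$, we need only show that $m$ is constant. Note that $\bar r>r$, and that $\bar r$ decreases continuously and strictly from $r_\infty=(z_+-z_-)/2\le\infty$ to $0$.

*Step 1: the consequence of optimality.* Take

$$\mu=\tfrac12\big\{\mathbb E[\varepsilon\mid Z>Q(\alpha)]-\mathbb E[\varepsilon\mid Z<Q(1-\alpha)]\big\},\qquad h(x)=\frac{u^\top x-m(\alpha)}{\bar r(\alpha)-r(\alpha)} .$$

Then $u^\top\mu=\bar r(\alpha)>0$. The event $Yh(X)<1$ is $Z<Q(1-\alpha)$ in the positive class and $Z>Q(\alpha)$ in the negative class. Hence (6) holds, and Lemma 1 applies with $z=1$. The shift is admissible and $h$ is the unique SVM.

Call an interval *maximal* if it has the largest probability under the law of $Z$ among intervals of its length. By (4), the interval with center $m(\alpha)$ and half-length $\bar r(\alpha)$ is maximal.

We reparametrize by half-length. Define continuous functions $M$ on $[0,r_\infty)$ and $s$ on $(0,r_\infty)$ by

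$$M(r(\alpha))=m(\alpha)\quad(0<\alpha\le1/2),\qquad s(\bar r(\alpha))=m(\alpha)\quad(0<\alpha<1).$$

If $r_\infty<\infty$, extend $M$ continuously by $M(r_\infty)=(z_++z_-)/2$. Both $x+M(x)$ and $x-M(x)$ are strictly increasing, so

$$|M(x)-M(y)|<|x-y|\qquad\text{for }x\ne y. \tag{14}$$

Define $\chi$ by $\chi(\bar r(\alpha))=|r(\alpha)|$. Since $m(\alpha)=m(1-\alpha)$,

$$s(\rho)=M(\chi(\rho)),\qquad\text{and}\qquad\chi(\rho)<\rho\ \text{ whenever }\rho\ge\bar r(1/2). \tag{15}$$

Put $D_c(x)=\mathbb P(Z<c-x)-\mathbb P(Z>c+x)$. For $0\le x<r_\infty$, this vanishes at $c=M(x)$, and

$$D_c(x)\le0\iff M(x)\ge c. \tag{16}$$

Comparing an interval with its reflection about $c$ shows that

$$[c-y,c+x]\text{ is maximal}\ \Longrightarrow\ D_c(y)\le D_c(x). \tag{17}$$

If equality holds in (17), the reflected interval is maximal too.

*Step 2: $M$ returns to its maxima.* Let $0\le x_0<x_1<r_\infty$ and $c=M(x_0)$. Suppose that $M<c$ and $s\le c$ on $(x_0,x_1]$. We claim that there is a finite $y$ with $x_1\le y\le r_\infty$ such that

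$$M(y)\ge c,\qquad s\Big(\frac{x_0+y}2\Big)=c-\frac{y-x_0}2 . \tag{18}$$

For $\eta>0$, let $x_\eta$ be the largest $x\in[x_0,x_1]$ with $D_{c+\eta}(x)\le D_{c+\eta}(x_0)$. Any limit point $x$ of $x_\eta$ as $\eta\downarrow0$ has $D_c(x)\le0$. By (16), $x_\eta\to x_0$. Fix $z'\in(c+x_0,z_+)$. For small $\eta$, we have $x_\eta<x_1$ and $c+\eta+x_\eta<z'$.

Consider the right endpoint $s(\rho)+\rho$ of the maximal interval of half-length $\rho$ from Step 1. Its upper limit as $\rho\downarrow x_\eta$ is at most $c+x_\eta$. It exceeds $z'$ for all $\rho$ near $r_\infty$, because $m(\alpha)+\bar r(\alpha)>Q(\alpha)$. So there is $\rho_\eta>x_\eta$, bounded away from $r_\infty$, with

$$s(\rho_\eta)+\rho_\eta=c+\eta+x_\eta .$$

Put $y_\eta=2\rho_\eta-x_\eta>x_\eta$. By (17), $D_{c+\eta}(y_\eta)\le D_{c+\eta}(x_\eta)$. The choice of $x_\eta$ then forces $y_\eta>x_1$.

Pass to a subsequence along which $y_\eta\to y\ge x_1$. This gives the second part of (18). Thus $[c-y,c+x_0]$ is maximal, and $D_c(y)\le D_c(x_0)=0$. If $y<r_\infty$, the first part of (18) follows from (16).

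It remains to treat $y\ge r_\infty$, which requires bounded support. We have $c-y\ge z_-$, since otherwise the maximal interval would gain probability by moving to the right. Hence $c+y\ge z_+$. Now $D_c(y)\le0$ forces $c-y=z_-$ and $D_c(y)=0$. The reflected interval $[c-x_0,c+y]$ is therefore maximal, which in the same way gives $c+y\le z_+$. So $y=r_\infty$ and $M(y)=c$. This proves (18).

*Step 3: $M$ is constant.* Suppose that $M$ has a largest global maximizer $x_0<r_\infty$. By (15), Step 2 applies with any $x_1\in(x_0,r_\infty)$. It produces a larger maximizer, a contradiction. Replacing $u$ by $-u$ gives the same conclusion for minimizers.

If $r_\infty<\infty$, it follows that $M$ attains both its maximum and its minimum at $r_\infty$, so $M$ is constant.

Let $r_\infty=\infty$. Call $x$ a *record high* if $M(x)=\max_{[0,x]}M$, and define record lows likewise. Both sets of records are closed. Both are unbounded, since a last record would be a largest global maximizer or minimizer.

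Suppose that $M$ is not constant. Choose a record high $x'>\bar r(1/2)$ such that $M$ is not constant on $[0,x']$, and then a record low $x_1>x'$. Let $x_0$ be the largest maximizer of $M$ on $[0,x_1]$. Then $x'\le x_0<x_1$, and by (15) the hypotheses of Step 2 hold.

Take $y$ as in (18) and put $\rho=(x_0+y)/2$. The function $M$ is at least $c$ at both ends of $[x_0,y]$. By (14) and (18),

$$M>s(\rho)\quad\text{on }[x_0,y].$$

By (15), $s(\rho)=M(\chi(\rho))$ with $\chi(\rho)<\rho<y$. Hence $\chi(\rho)<x_0$. Since $x_1\in[x_0,y]$, we obtain $M(\chi(\rho))<M(x_1)$. This contradicts the choice of $x_1$ as a record low. ■

### 4.2 Proof of Theorems 1 and 3 and Corollary 2

We begin with Theorem 3. If $\varphi$ is optimal at every admissible shift, Lemmas 3 and 4 give (P).

Conversely, assume (P) and let $\mu$ be admissible. By Lemma 2, $L$ has a unique minimizer $(0,b)$, and $\Delta=b^\top\mu/\sigma(b)>0$. For all $v\ne0$,

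$$L(0,v)=\mathbb E\varphi\big(v^\top\mu-\sigma(v)Z\big).$$

The loss is nonincreasing, it is strictly decreasing on $(-\infty,0]$, and $\mathbb P(Z>\Delta)=R(0,b)>0$. A vector $v$ with $\sigma(v)=\sigma(b)$ and $v^\top\mu>b^\top\mu$ would therefore have smaller risk. Since $\sigma$ is positively homogeneous, $v^\top\mu/\sigma(v)\le\Delta$ for all $v\ne0$.

For any $\beta$ with $\beta_+\ne0$, put $c=\beta_0/\sigma(\beta_+)$. Then

$$R(\beta)\ge\tfrac12\{\mathbb P(Z>\Delta+c)+\mathbb P(Z>\Delta-c)\}=\tfrac12\{1-\mathbb P(|Z-c|\le\Delta)\}\ge\mathbb P(Z>\Delta).$$

The last inequality holds because $Z$ is symmetric and unimodal. Constant rules have error $1/2$. Thus $(0,b)$ minimizes $R$, and Theorem 3 is proved.

Necessity in Theorem 1 follows from Lemma 5, Lemma 6 and Theorem 3. Sufficiency follows from Theorem 3, and uniqueness from Lemma 2.

For Corollary 2, taking variances in (2) gives $\sigma(v)\propto(v^\top\Sigma v)^{1/2}$. The characteristic function of $\varepsilon$ then depends only on $v^\top\Sigma v$, so the noise is elliptical. Conversely, elliptical noise satisfies (2).

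A spherical law is a mixture of uniform laws on spheres. A coordinate of the uniform law on the unit sphere has density proportional to $(1-z^2)^{(d-3)/2}$, which is unimodal for $d\ge3$. Finally, $v^\top\mu/(v^\top\Sigma v)^{1/2}$ is maximized exactly by the positive multiples of $\Sigma^{-1}\mu$. ■

### 4.3 Proof of Theorem 4 and Corollary 5

If $g$ is measurable with at most linear growth, then

$$\int g(y)(2\pi s)^{-1/2}e^{-(y-m)^2/(2s)}\,dy$$

is holomorphic in $(m,s)$ for $\operatorname{Re}s>0$. Substitute $m=q-v^\top\nu$ and $s=v^\top Sv$, and integrate over the compactly supported mixing law of $(\nu,S)$. It follows that

$$\bar F(v,q)=\mathbb P(v^\top\varepsilon>q)\qquad\text{and}\qquad\Lambda(v,q)=\mathbb E\varphi(q-v^\top\varepsilon)$$

are real analytic for $v\ne0$. Since $\partial_q\bar F<0$, the implicit function theorem shows that $Q_v(t)$ is analytic in $(v,t)$.

Equation (8) says that $\frac{d}{da}\Lambda(av,aq)=0$. If $p$ denotes the positive density of $q-v^\top\varepsilon$, then

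$$\frac{d^2}{da^2}\Lambda(av,aq)=a^{-3}\int z^2p(z/a)\,\varphi''(dz)>0,$$

because $\varphi''$ is a nonzero finite measure with no atom at $0$. Hence $a(v,t)$ and $V(v,t)$ are analytic. At the point $(av,aq)$, the partial derivatives of $\Lambda$ in its two arguments are $\mathbb E[w\varepsilon]$ and $-\mathbb Ew$. So $\mu(v,t)$ is analytic too.

Differentiate $V(v,t)=\Lambda(av,aQ_v(t))$ in $v$. The term involving the derivative of $a$ vanishes by (8), and

$$\nabla_vV(v,t)=a\,\mathbb Ew\,\{\mu(v,t)-\nabla_vQ_v(t)\}. \tag{19}$$

Now fix the shift at $\mu=\mu(v,t)$. By (7), $R(0,b)=\bar F(b,b^\top\mu)$. Differentiating the identity $\bar F(v,Q_v(t))=t$, we find

$$\nabla_bR(0,b)\big|_{b=v}=\partial_q\bar F(v,Q_v(t))\,\{\mu(v,t)-\nabla_vQ_v(t)\}. \tag{20}$$

The error rate is invariant under positive scaling, and $\beta^*=(0,av)$. By (19) and (20), $\nabla R(\beta^*)=0$ implies $\nabla_vV(v,t)=0$.

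If $\nabla_vV$ vanished identically, Lemma 4 would give (2), and the noise would be elliptical. By homogeneity, $\nabla_vV$ is therefore a nonzero analytic function on the connected $d$-dimensional manifold $\{\|v\|=1\}\times(0,1/2)$. Its zero set has measure zero, and so does the image of that set under the smooth map $\mu(\cdot,\cdot)$. By Lemma 2, every nonzero shift is a value of this map. This proves Theorem 4.

For Corollary 5, note that $R$ is smooth near $\beta^*$. Under (P), $\nabla R(\beta^*)=0$, and (3) with Taylor's theorem gives the rate $1/n$. If the noise is not elliptical, the delta method gives a normal limit with variance $\nabla R(\beta^*)^\top\Gamma\,\nabla R(\beta^*)$. The matrix $G$ is positive definite because the class densities are positive. By Theorem 4, the variance is positive for almost every $\mu$. ■

## 5. Discussion

We have determined the location models in which the linear SVM always selects a best hyperplane. With finite variance, they are elliptical models in which Fisher's rule selects the same hyperplane. For symmetric noise and equally likely classes, optimality at all shifts for one loss satisfying (A3) implies it for all of them.

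Unequal class probabilities always produce a bad shift for the ordinary SVM. If the classes are weighted inversely to their probabilities and the classifier is judged by its balanced error rate, the problem reduces to the case $\pi_+=\pi_-$. Property (P) is then again necessary and sufficient.

Two extensions are not settled here. We derived symmetry from optimality only for the hinge loss, whose threshold is a midpoint of two quantiles, and Theorem 3 takes symmetry as a hypothesis. Also, the bound (12) requires a bounded derivative, so the exponential and squared hinge losses are not covered.

## References

A. Ancona. Principe de Harnack à la frontière et théorème de Fatou pour un opérateur elliptique dans un domaine lipschitzien. *Annales de l'Institut Fourier*, 28(4):169–213, 1978.

H. Assa, L. Lin, and R. Wang. Calibrating distribution models from PELVE. arXiv:2204.08882, 2023.

P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156, 2006.

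S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *International Conference on Machine Learning*, 2012.

Y. Chang, J. Y. Park, and G. Yan. Using SVM to estimate and predict binary choice models. arXiv:2601.22659, 2026.

D. J. Crisp and C. J. C. Burges. A geometric interpretation of ν-SVM classifiers. In *Advances in Neural Information Processing Systems 12*, 1999.

M. L. Eaton. A characterization of spherical distributions. *Journal of Multivariate Analysis*, 20:272–276, 1986.

S. Frei, Y. Cao, and Q. Gu. Agnostic learning of halfspaces with gradient descent via soft margins. In *International Conference on Machine Learning*, 2021.

Z. Ji, K. Ahn, P. Awasthi, S. Kale, and S. Karp. Agnostic learnability of halfspaces via logistic loss. In *International Conference on Machine Learning*, 2022.

J.-Y. Koo, Y. Lee, Y. Kim, and C. Park. A Bahadur representation of the linear support vector machine. *Journal of Machine Learning Research*, 9:1343–1368, 2008.

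K.-C. Li and N. Duan. Regression analysis under link violation. *The Annals of Statistics*, 17:1009–1052, 1989.

P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

J. K. Misiewicz. Substable and pseudo-isotropic processes. *Dissertationes Mathematicae*, 358, 1996.

R. Rifkin, M. Pontil, and A. Verri. A note on support vector machine degeneracy. In *Algorithmic Learning Theory*, pages 252–263, 1999.

P. J. Rousseeuw and I. Ruts. The depth function of a population distribution. *Metrika*, 49:213–244, 1999.

P. A. Ruud. Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models. *Econometrica*, 51:225–228, 1983.

S. Vijaykumar and C. Lazar Reich. Classification as direction recovery: improved guarantees via scale invariance. arXiv:2205.08633, 2022.

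T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *The Annals of Statistics*, 32:56–85, 2004.
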